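\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Nnear}{N_{\mathrm{near}}}
\newcommand{\Nfar}{N_{\mathrm{far}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{A short proof of the lower bound for defeatist search with $k$-d trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Defeatist search answers a nearest neighbor query by looking at a single leaf of
a $k$-d tree. Bazzani and Dasgupta showed that, for product distributions on
$[0,1]^d$ with marginal densities at least $m$, it succeeds with probability
$\OO(n_0/n)$ once $d \in \Omega(m^{-1}\log^3 n)$. Here $n$ is the number of data
points and $n_0$ is the leaf size. Their proof rests on a moderate-deviation
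theorem for sums of independent random variables. We give a self-contained proof
that uses only a double count and Jensen's inequality. The same argument yields
explicit constants, and shows that the success probability is polynomially small
in $n/n_0$ as soon as $d$ is a large constant multiple of $m^{-1}\log n$.
\end{abstract}

\section{Introduction}

Bentley's $k$-d tree \cite{Bentley1975} organizes $n$ points in $\R^d$ by
halving them repeatedly. In its round-robin form, a node at depth $l$ computes
the median of its points in coordinate $(l \bmod d)+1$. Points at or below the
median go to the left child, and the others go to the right child. A node
holding fewer than $2n_0$ points is a leaf, and $n_0$ is called the minimum leaf
size.

Given a query $q$, \emph{defeatist search} sends $q$ down the tree by the same
comparisons and reports the closest of the points stored in the leaf that it
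reaches. It therefore succeeds exactly when that leaf holds the nearest neighbor
of $q$. A natural baseline is to inspect $n_0$ data points chosen at random,
which succeeds with probability $n_0/n$.

Experiments show that $k$-d trees lose their advantage as the dimension grows
\cite{Sproull1991, WeberSB1998}. Bazzani and Dasgupta \cite{BazzaniD2026}
recently proved several bounds that account for this. Our subject is their main
result \cite[Theorem~2]{BazzaniD2026}, which concerns an arbitrary query in
$[0,1]^d$ and data from a product distribution on $[0,1]^d$ with marginal
densities at least $m$. It says that, for absolute constants $c_1$ and $c_2$,
defeatist search beats the baseline by a factor of at most $c_2$ if
$d \ge c_1 m^{-1}\log^3 n$. Their proof, the only one we know of, has two parts.
A short reduction removes the tree and leaves an anticoncentration problem for a
sum of independent random variables. Most of the work goes into that problem.
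After a truncation and a variance estimate, the tail of the sum is compared with
a Gaussian tail through a moderate-deviation theorem of Chen, Fang, and Shao
\cite{ChenFangShao2013}. Bernstein's inequality is used to stay within the range
of that theorem, and a bound on the Mills ratio \cite{Birnbaum1942} handles the
Gaussian tail.

In this paper we keep the reduction and solve the anticoncentration problem
without approximating the distribution of the sum. We observe that moving one
coordinate of a data point from far from the query to near it lowers the squared
distance by a constant, and we count such moves in two ways. The only other
ingredient is a standard consequence of Jensen's inequality
(Lemma~\ref{lem:conditionalMean}), whose proof we include. The result is that,
in every dimension, defeatist search succeeds with probability at most
\[
  \left(\frac{n_0}{n}\right)^{1-162\sqrt{(\log n)/(md)}}
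\]
(Theorem~\ref{thm:defeatist}). This contains the theorem of Bazzani and
Dasgupta, with $c_1 = 162^2$ and $c_2 = 2$. It also gives $(1+o(1))\,n_0/n$ when
$md/\log^3 n \to \infty$, and $(n_0/n)^{1-\delta}$ when $\delta > 0$ and
$d \ge (162/\delta)^2 m^{-1}\log n$. We have not optimized the constants.

Earlier analyses of $k$-d trees include that of Friedman, Bentley, and Finkel
\cite{FriedmanBF1977}, who treated search with backtracking heuristically in
fixed dimension, and that of Panigrahy \cite{Panigrahy2008}, who bounded the
success probability of defeatist search for a query planted near a point of a
uniform data set.

The probabilistic ideas we use are classical. Extracting a low range and a high
range of equal probability from each summand is the device behind the
Kolmogorov--Rogozin inequality \cite{Rogozin1961}; see also
\cite{AizenmanGKW2009}. Counting single-coordinate moves in two ways goes back
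to Sperner \cite{Sperner1928}, whose theorem Erd\H{o}s \cite{Erdos1945} applied
to anticoncentration. Lemma~\ref{lem:conditionalMean} is a simple form of the
level-1 inequality \cite{Talagrand1996, ImpagliazzoMR2014}. Ratios of nearby
tail probabilities were studied by Devroye and Lugosi \cite{DevroyeL2008} and by
Keller and Klein \cite{KellerK2019}. Their local tail bounds say that a tail
decays quickly, whereas we need to know that it decays slowly. Closer to our
direction is Keller and Klein's upper bound on the influences of a halfspace,
which controls the probability that a weighted sum of random signs falls in a
short interval. None of these results is assumed below.

\section{Preliminaries}

We adopt the conventions of \cite{BazzaniD2026}. We write $\log$ for the
logarithm to base $2$ and $\ln$ for the natural logarithm. Distances are
Euclidean, and the median of $r$ numbers is the $\lceil r/2 \rceil$-th smallest.
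The data points are $p_1, \dots, p_n$, and $p_{i,j}$ is coordinate $j$ of $p_i$.

As in \cite{BazzaniD2026}, we take $h = \log(n/n_0)$ to be a positive integer.
Since the data has a density, ties have probability zero. So almost surely every
split is exactly even, and every leaf has depth $h$ and holds $n_0$ points. If
$d \ge h$, the splits use only coordinates $1, \dots, h$.

\section{Defeatist Search Lower Bound}

\begin{theorem} \label{thm:defeatist}
Fix $q \in [0,1]^d$, and let $p_1, \dots, p_n$ be iid samples from a product
distribution on $[0,1]^d$ in which every marginal has density at least $m > 0$.
In the $k$-d tree on these points with minimum leaf size $n_0$, the probability
that defeatist search finds the nearest neighbor of $q$ is at most
\begin{align*}
  \left(\frac{n_0}{n}\right)^{1-27\epsilon},
  \qquad\text{where}\qquad
  \epsilon = 6\sqrt{\frac{\log n}{md}}.
\end{align*}
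In particular, it is at most
\begin{align*}
  2\,\frac{n_0}{n}
  \qquad\text{whenever}\qquad
  d \ge \frac{162^2}{m}\log^3 n.
\end{align*}
\end{theorem}

The idea is as follows. In the coordinates that the tree ignores, the nearest
neighbor must come within $h$ of the smallest squared distance to $q$. A given
point attains this smallest value with probability $1/n$. We increase the
allowed slack from $0$ to $h$ in steps of $1/9$, and show that each step
multiplies the probability by at most $1 + \OO(\epsilon)$.

\begin{proof}
The first bound equals $2^{27\epsilon h}\, n_0/n$. It implies the second, because
the condition on $d$ gives $27\epsilon \le 1/\log n \le 1/h$. The first bound is
trivial unless $27\epsilon < 1$, so assume this. Since $m \le 1$, we then have
$d > 162^2 \log n \ge 2h$.

\medskip\noindent\emph{Removing the tree.}
This step is the reduction of \cite{BazzaniD2026}. Let
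\begin{align*}
  D_i = \sum_{j > h} (p_{i,j} - q_j)^2,
  \qquad
  G_i = D_i - \min_{l \ne i} D_l.
\end{align*}
The $D_i$ are iid and have no atoms, so the $G_i$ have a common CDF $F$ with
$F(0) = 1/n$. If $p_i$ is the nearest neighbor, then
$D_i \le \|p_i - q\|^2 \le \|p_l - q\|^2 \le D_l + h$ for all $l$, and so
$G_i \le h$. Let $I$ be the set of indices of the $n_0$ points in the leaf
reached by $q$. This set is determined by the first $h$ coordinates of the data,
so it is independent of each $G_i$. Hence,
\begin{align}
  P(\text{defeatist search succeeds})
  \le \sum_{i=1}^n P(i \in I)\, P(G_i \le h)
  = n_0 F(h). \label{eq:reduction}
\end{align}

\medskip\noindent\emph{The double count.}
Write $G = G_1$, and let $Y_j = (p_{1,j} - q_j)^2$ for $j > h$. The part of
$[0,1]$ within distance $1/5$ of $q_j$ has length at least $1/5$, and so does
the part at distance at least $2/5$ from $q_j$. Each therefore has probability
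at least $m/5$. Since $Y_j$ has a continuous CDF, we can choose $a_j \le 1/25$
and $b_j \ge 4/25$ such that
\begin{align*}
  P(Y_j \le a_j) = P(Y_j \ge b_j) = m/5.
\end{align*}
Call coordinate $j$ \emph{near} if $Y_j \le a_j$ and \emph{far} if
$Y_j \ge b_j$. For every $t$,
\begin{align}
  P\bigl(j \text{ is far},\ G \le t + \tfrac19\bigr)
  & \le P(j \text{ is far},\ G - Y_j \le t - a_j) \label{eq:gap} \\
  & = P(j \text{ is near},\ G - Y_j \le t - a_j) \label{eq:swap} \\
  & \le P(j \text{ is near},\ G \le t), \notag
\end{align}
where \eqref{eq:gap} uses $b_j - a_j \ge 3/25 > 1/9$, and \eqref{eq:swap} holds
because $G - Y_j$ is independent of $Y_j$ and near and far are equally likely.
Let $\Nnear$ and $\Nfar$ be the numbers of near and far coordinates. Summing
over $j > h$ gives, for $t \ge 0$,
\begin{align}
  \E\bigl[\Nfar \mid G \le t + \tfrac19\bigr]\, F\bigl(t + \tfrac19\bigr)
  \le \E[\Nnear \mid G \le t]\, F(t). \label{eq:count}
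\end{align}

\medskip\noindent\emph{Iterating.}
Both $\Nnear$ and $\Nfar$ are binomial with mean
$\lambda = (d-h)m/5 \ge md/10$, and $\lambda\epsilon^2/4 \ge 0.9\log n \ge \ln n$.
So both conditioning events in \eqref{eq:count} have probability at least
$F(0) = 1/n \ge e^{-\lambda\epsilon^2/4}$. By Lemma~\ref{lem:conditionalMean},
both conditional means lie between $(1-\epsilon)\lambda$ and
$(1+\epsilon)\lambda$. Therefore,
\begin{align}
  F\bigl(t + \tfrac19\bigr)
  \le \frac{1+\epsilon}{1-\epsilon}\, F(t)
  \le 2^{3\epsilon} F(t)
  \qquad\text{for all } t \ge 0, \label{eq:step}
\end{align}
where the last inequality holds because $\log\frac{1+x}{1-x}$ is convex on
$[0,1/3]$ and equals $3x$ at both endpoints. Starting from $F(0) = 1/n$ and
applying \eqref{eq:step} $9h$ times, we get $F(h) \le 2^{27\epsilon h}/n$.
Substituting this into \eqref{eq:reduction} proves the theorem.
\end{proof}

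\section{Technical Lemma}

The following standard fact says that only a very unlikely event can move the
mean of a binomial random variable by much.

\begin{lemma} \label{lem:conditionalMean}
Let $N$ be binomial with mean $\lambda$, let $0 < \epsilon \le 1$, and let $A$ be
any event on the same probability space. Then
\begin{align*}
  \bigl|\E[N \mid A] - \lambda\bigr| \le \epsilon\lambda
  \qquad\text{whenever}\qquad
  P(A) \ge e^{-\lambda\epsilon^2/4}.
\end{align*}
\end{lemma}

\begin{proof}
Let $s = \pm\epsilon/2$, so that $P(A) \ge e^{-\lambda s^2}$. If $N$ has $r$
trials, then
$\E[e^{sN}] = \bigl(1 + \tfrac{\lambda}{r}(e^s - 1)\bigr)^r
\le e^{\lambda(e^s - 1)} \le e^{\lambda s + \lambda s^2}$,
using $e^s \le 1 + s + s^2$ for $|s| \le 1$. By Jensen's inequality,
\begin{align*}
  e^{s(\E[N \mid A] - \lambda)}
  \le \E\bigl[e^{s(N - \lambda)} \mid A\bigr]
  \le \frac{\E[e^{s(N - \lambda)}]}{P(A)}
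  \le e^{2\lambda s^2}.
\end{align*}
Taking logarithms for both signs of $s$ gives
$|\E[N \mid A] - \lambda| \le 2\lambda|s| = \epsilon\lambda$.
\end{proof}

\end{document}
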